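# Exact Inference for the Always-Reporter Average Treatment Effect with Many Outcomes and Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies inference on the always-reporter average treatment effect (AR-ATE) in experiments with monotone attrition, allowing several outcomes and covariate balance conditions. We replace the search for a worst-case randomization p-value by one randomly perturbed quadratic program and derive the exact conditional law of its solution. The resulting randomized test is valid at every sample size and in every dimension under the sharp null. It is equally valid under the null of a given *average* effect, when units are i.i.d. and always-reporters' outcomes lie in a known range. The finite-sample theorem extends to any independent, bounded, polytope-valued moment conditions.

For bounded features with nonsingular second moments, we also establish local power. Asymptotically, the test spends degrees of freedom only on directions in which the null binds. Under a curvature condition, this remains true with $o(\sqrt n/\log n)$ balance conditions. A directed version comes arbitrarily close to the power envelope at the Lee bound, even with discrete outcomes or no differential attrition. For the finite-population weak null we obtain only an asymptotic size bound, for a modified test.

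## 1 Introduction

When treatment changes who reports an outcome, the reporters in the two arms of an experiment are not comparable. If treatment can only encourage reporting, the average effect among units who would report in either arm is bounded by trimmed means (Lee, 2009). Inference is difficult because these always-reporters cannot be recognized in the treated arm.

Chang and Yu (2026) handle this by maximizing a randomization p-value over all tables of always-reporter indicators compatible with the data. Their test is finite-sample valid under the sharp null and asymptotically valid under the weak null. Three questions remain.

1. Can a test of the average effect be valid in finite samples without losing first-order power?
2. Must each balance condition cost a degree of freedom? Their chi-square statistics pay for both of their conditions, although the search over tables can absorb some of the imbalance. With many outcomes or covariates, this cost would grow without bound.
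3. Can the combinatorial search be avoided? It takes up to 21 hours in their simulations with 100 units.

This paper answers all three with one procedure. The answer to the first is for i.i.d. units with bounded always-reporter outcomes.

Each unit contributes a *set* of possible balance vectors, and the null says that these sets contain points with mean zero. Equivalently, a continuum of moment inequalities holds, one for each direction $w$. We fit a direction by convex optimization and test it on the same observations. The obstacle is that the distribution is unknown and the fit depends on the faces of a random polytope, whose complexity grows with $n$.

We give every unit a random offset in a hinge loss. Units with low offsets do not affect the fit, so their data can be integrated out. Because the offset density is flat in that region, each such unit contributes a factor that is *linear in the moment being tested*. After conditioning on the other units and their residuals, these are the only unknown factors in the law of the fitted direction's length. Under the null they are nonincreasing along every ray. This gives an exact p-value, whose degrees of freedom come from a Jacobian: the number of balance conditions minus the rank of the units left undecided by the fit.

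Section 2 gives the setup and Section 3 the procedure. Section 4 states the guarantees, and Section 5 discusses computation. Proofs are in the appendix.

### 1.1 Related Literature

Asymptotic inference for trimming bounds is developed by Lee (2009) and Semenova (2025), and for continua of moment inequalities by Andrews and Shi (2017). Randomization tests with latent strata appear in Nolen and Hudgens (2011) and Chang and Yu (2026). Our set-valued formulation follows Beresteanu, Molchanov and Molinari (2011).

The closest methodological work is Al Mohamad et al. (2020) and Cox and Shi (2023). They take the degrees of freedom from the active face of a *given* polyhedron, and obtain finite-sample validity for Gaussian data with known covariance. Here the polytope is random and the distribution is unrestricted apart from its range. The finite-sample tests of Li and Henry (2026) need a parametric law for the latent variables.

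For a *scalar* bounded mean, exact and efficient procedures are known (Romano and Wolf, 2000; Vlassis and Thomas, 2026; Ming et al., 2026; Martinez-Taboada and Ramdas, 2026). Applying one of them to a direction chosen on a held-out sample, as in Ji, Lei and Spector (2023), would also be valid under i.i.d. sampling. Our result accounts exactly for choosing the direction on the full sample, which is what yields the omnibus guarantee in Theorem 3(a).

Several ingredients are borrowed. Conditioning on residuals goes back to Fisher (1934). The p-value has the form of a directional test (Fraser and Massam, 1985). Perturbing a convex program to obtain the law of its solution is used by Tian Harris et al. (2016) and Barber and Janson (2022). Our treatment of complete randomization adapts the coupling of Hájek (1960).

## 2 Setup and Statistical Framework

### 2.1 Notation and Identification Assumptions

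Unit $i\in[n]$ has covariates $x_i$, potential outcomes $y_i(1),y_i(0)\in\mathbb R^m$, and potential reporting indicators $r_i(1),r_i(0)$.

**Assumption 1 (Monotonicity).** $r_i(1)\ge r_i(0)$ for all $i$.

The always-reporter indicator is then $A_i=r_i(0)$. The assignments $D_i$ are independent of these quantities. They are either i.i.d. Bernoulli$(\pi)$ or completely randomized with $n_1=\pi n$ treated units, where $0<\pi<1$. We observe $x_i$, $D_i$ and $R_i=r_i(D_i)$, and we observe $Y_i=y_i(D_i)$ when $R_i=1$.

### 2.2 Problem Statement

For $\tau\in\mathbb R^m$, we distinguish three hypotheses.

- **Sharp null** $H^s(\tau)$: the units are fixed, and $y_i(1)=y_i(0)+\tau$ whenever $A_i=1$.
- **Population weak null** $H^p(\tau)$: the units are i.i.d., and $\mathrm E[A_i\{y_i(1)-y_i(0)-\tau\}]=0$.
- **Finite-population weak null** $H^w(\tau)$: the units are fixed, and $\sum_iA_i\{y_i(1)-y_i(0)-\tau\}=0$.

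### 2.3 Balance Conditions as Random Sets

Fix $M\ge1$, covariate features $\phi(x)$ (possibly none), and baseline features $\phi_0(x)\in[-M,M]^{d_0}$ that include a constant. For a reporter, let
$$V_i=\big(1,\;Y_i+(1-D_i)\tau,\;\phi(x_i)\big),$$
with each coordinate clipped to $[-M,M]$. For a nonreporter, let $V_i=0$.

Put $\mathbb A_i=\{1\}$ for control reporters, $[0,1]$ for treated reporters, and $\{0\}$ for nonreporters. The observed segment
$$Q_i=\big\{(D_i-\pi)\big(\phi_0(x_i),\,aV_i\big):a\in\mathbb A_i\big\}\subset[-M,M]^d \tag{1}$$
contains the true balance vector, obtained at $a=A_i$. With one outcome and no covariates, its last two coordinates correspond to the two balance conditions of Chang and Yu.

The finite-sample theory needs only the following structure. The $Q_i\subset[-M,M]^d$ are independent random nonempty polytopes, and the first $d_0$ coordinates take a single value $b_i$ on $Q_i$. The hypothesis is
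$$H_0:\quad\text{for each }i\text{ there is a random }q_i\in Q_i\text{ with }\mathrm Eq_i=0 .$$
Define
$$f_i(w)=\min_{q\in Q_i}w'q,\qquad \mu_i(w)=\mathrm Ef_i(w),\qquad W_0=\mathbb R^{d_0}\times\{0\}.$$
Under $H_0$ we have $\mu_i\le0$ and $\mathrm Eb_i=0$. Let $Q_i(w)$ be the face on which the minimum is attained. Let $w_1$ be $w$ with its first $d_0$ coordinates set to zero.

## 3 Statistical Procedure

**Algorithm 1.** The inputs are levels $0<\beta<\alpha<1$, constants $\eta,\gamma>0$, and a vector $c\in\mathbb R^d$, all fixed in advance.

**Step 1.** Independently of the data and of each other, draw $\xi\sim\mathrm N(0,I_d/\gamma)$ and $g_1,\dots,g_n$ with density
$$(1+2\eta)^{-1}e^{-g_+}\mathbf 1\{g\ge-2\eta\},\qquad g_+=\max(g,0).$$

**Step 2.** Compute the unique minimizer $\hat w$ of the strongly convex function
$$\sum_{i=1}^n\big(g_i-f_i(w)\big)_++\frac\gamma2|w-\xi|^2-\sqrt n\,c'w. \tag{2}$$
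Put $\rho_i=g_i-f_i(\hat w)$ and $S=\{i:\rho_i\ge0\}$.

**Step 3.** Compute the degrees of freedom
$$j=d-d_0-\dim\operatorname{span}\{q-\tilde q:\ q,\tilde q\in Q_i(\hat w),\ i\in S\}.$$
Regress $f_i(\hat w_1)$ on $b_i$ over $i\in S$. View the minimum-norm least-squares coefficient as a vector $\theta\in W_0$, and put $u=\hat w_1-\theta$.

**Step 4.** Let $\mathcal E=\{\hat w\notin W_0,\ M|\hat w|_1\le\eta\}$. Outside $\mathcal E$, set $p=1$. On $\mathcal E$, set
$$p=\frac{\int_{\Lambda\cap[1,\infty)}\lambda^{j-1}e^{-L(\lambda)}\,d\lambda}{\int_\Lambda\lambda^{j-1}e^{-L(\lambda)}\,d\lambda}, \tag{3}$$
where $\Lambda=\{\lambda>0:M|\hat w+(\lambda-1)u|_1\le\eta\}$ and
$$L(\lambda)=\sum_{i=1}^n\big(g_i+(\lambda-1)f_i(u)\big)_++\frac\gamma2|\xi+(\lambda-1)u|^2 .$$

**Step 5.** Reject if $p\le\alpha-\beta$, or if
$$\min_{\tilde q_i\in Q_i}\Big|\sum_i\tilde q_i\Big|_\infty\ge M\sqrt{2n\log(2d/\beta)}. \tag{4}$$

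The choice $c=0$ gives an omnibus test, while a nonzero $c$ directs power toward one alternative. Condition (4) detects distant alternatives, for which $\mathcal E$ may fail.

For the segments (1), the dimension subtracted in Step 3 is the rank of the vectors $V_i$ of the *undecided* units. These are the treated reporters in $S$ for which keeping and trimming the unit give the same value of $\hat w'q$.

**Complete randomization.** Under this design we add a preliminary step. Fix $\varepsilon\in(0,1)$ and draw
$$(K_1,K_0,K_*)\sim\mathrm{Multinomial}\big(n;\ (1-\varepsilon)\pi,\ (1-\varepsilon)(1-\pi),\ \varepsilon\big).$$
If $K_1>n_1$ or $K_0>n-n_1$, stop without rejecting. Otherwise keep $K_1$ treated and $K_0$ control units chosen uniformly at random, set $Q_i=\{0\}$ for the rest, and run Algorithm 1.

## 4 Statistical Guarantees

### 4.1 Finite-Sample Validity

**Theorem 1.** *Let $Q_1,\dots,Q_n$ be independent bounded polytopes as in Section 2.3. For every $n$, every $d$ and all inputs of Algorithm 1, the following hold.*

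*(a) Under $H_0$, $\mathrm P(p\le a\mid\mathcal E,j)\le a$ for all $a\in[0,1]$, with equality if the $Q_i$ are singletons. The test rejects with probability at most $\alpha$.*

*(b) For any random points $q_i\in Q_i$, the test rejects with probability at most $\alpha+M^{-1}\sum_i|\mathrm Eq_i|_\infty$.*

**Corollary 2.** *Suppose Assumption 1 holds, and apply the procedure to (1) under either design.*

*(a) Under $H^s(\tau)$, the rejection probability is at most $\alpha$, with no restriction on outcomes.*

*(b) Under $H^p(\tau)$, the rejection probability is at most*
$$\alpha+\frac n{4M}\,\mathrm E\Big[A_i\big\{(|y_i(1)|_\infty-M)_++(|y_i(0)+\tau|_\infty-M)_+\big\}\Big].$$
*In particular, it is at most $\alpha$ if $y_i(1)$ and $y_i(0)+\tau$ lie in $[-M,M]^m$ for always-reporters.*

**Remark 1.** The corollary places no condition on stratum shares, ties, covariance matrices or the outcomes of other reporters, and it allows $d>n$. With bounded fourth moments in place of a known range, the excess in (b) is $O(n/M^4)$. Some tail restriction is unavoidable even without attrition (Bahadur and Savage, 1956).

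### 4.2 Local Power

We now consider sequences of experiments and suppress the index $n$. Given points $q_i\in Q_i$, define
$$\Sigma=\frac1n\sum_i\mathrm Eq_iq_i',\qquad \delta=\frac1{\sqrt n}\sum_i\mathrm Eq_i,\qquad h(v)=\frac1{\sqrt n}\sum_i\mathrm E\{v'q_i-f_i(v)\},$$
and write $|v|_\Sigma^2=v'\Sigma v$. The slack $h$ is nonnegative, convex, positively homogeneous and invariant under shifts in $W_0$.

**Assumption 2.** There are fixed constants $d_0$, $M_0$ and $B$ such that:

1. The pairs $(Q_i,q_i)$ are independent, $\mathrm Eb_i=0$, and $Q_i\subset[-M_0,M_0]^d$ is a possibly degenerate segment with endpoints $q_i^0,q_i^1$.
2. $\Sigma\succeq I/B$, $\ n^{-1}\sum_i\mathrm Eq_i^a(q_i^a)'\preceq BI$ for $a=0,1$, and $|\delta|\le B$.
3. The inputs satisfy $M\ge M_0$, $|c|=O(1)$, $\beta\to0$, $\eta\to0$, $M\sqrt d/(\eta\sqrt n)\to0$ and $\gamma d/n\to0$.

The binding directions form the cone $N=\{v:h(v)=0\}$. Let $N_*$ be the part of $N$ that is $\Sigma$-orthogonal to $W_0$, and let $k=\dim N_*$.

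**Assumption 3.** For each $n$ the pairs $(Q_i,q_i)$ are i.i.d., $k\ge1$ is fixed, and one of the following holds.

- (i) $d$ is fixed, and $h=(1+o(1))\sqrt n\,h_0$ uniformly, for a fixed function $h_0$.
- (ii) $d\log n=o(\sqrt n)$, and $h(v)\ge\sqrt n\,\operatorname{dist}(v,N)^2/(B|v|)$ for all $v\ne0$.

Case (i) imposes no smoothness. It covers the shifts
$$(Q_i,q_i)\overset{d}{=}\big(Q+\Delta/\sqrt n,\ q+\Delta/\sqrt n\big),\qquad\mathrm Eq=0, \tag{5}$$
where $(Q,q,\Delta)$ has a fixed bounded law. In (1), without clipping, these arise when $\tau$ moves by a multiple of $n^{-1/2}$ from a boundary point of the set allowed by the balance conditions. The preliminary step for complete randomization leaves the lower bounds on power below unchanged if $\varepsilon\to0$ and $\varepsilon\sqrt n\to\infty$.

Case (ii) is a curvature condition. It requires the slack to grow at least quadratically as a direction turns away from the binding cone.

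Our benchmark is the statistic of an oracle who knows $N$ and $\Sigma$:
$$T=\max\Big\{n^{-1/2}\sum_iv'q_i:\ v\in N_*,\ |v|_\Sigma\le1\Big\}.$$

**Theorem 3.** *Suppose Assumptions 2 and 3 hold.*

*(a) For every $t_0>0$, $\mathrm P(j>k,\ T\ge t_0)\to0$ when $c=0$. In that case also*
$$\mathrm P\big(T^2\ge\chi^2_{k,1-\alpha}+t_0\text{ and the test does not reject}\big)\to0 .$$

*(b) Let $e$ be a vector of bounded norm whose first $d_0$ coordinates vanish. Suppose $|\delta-\ell e|\to0$ for some $\ell\ge0$, and $\max\{v'e:v\in N,|v|_\Sigma\le1\}\to1/\sigma\in(0,\infty)$. With $c=\kappa e$,*
$$\liminf_{\kappa\to\infty}\ \liminf_{n\to\infty}\ \mathrm P(\text{reject})\ge\Phi(\ell/\sigma-z_{1-\alpha}).$$

*(c) Under (5) with $\mathrm E\Delta=\ell e$, this bound is the power envelope. No sequence of tests whose asymptotic level is $\alpha$, uniformly over i.i.d. laws satisfying $H_0$, has larger limiting power.*

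When a single direction binds, part (a) says that the omnibus test uses one degree of freedom. In case (ii) this holds while the number of balance conditions diverges.

**Remark 2 (The Lee bound).** Take one bounded outcome and no covariates. Suppose that $\pi_A=\mathrm P(A_i=1)\in(0,1)$ and that $y_i(0)$ is nondegenerate among always-reporters. Let $\tau_L$ be the lower Lee bound, and test $\tau=\tau_L-\ell/\sqrt n$.

Then (5) holds, with $q$ given by the trimming table and $e=\pi(1-\pi)\pi_A(0,0,1)'$. A direction $(v_0,-y,1)$ binds exactly when $y$ is a trimming quantile:
$$\mathrm P(r_i(1)=1,\,y_i(1)<y)\le\pi_A\le\mathrm P(r_i(1)=1,\,y_i(1)\le y).$$
Minimizing $|v|_\Sigma$ over $v_0$ and over these $y$ gives
$$\sigma^2=\frac1{\pi_A^2}\min_y\left\{\frac{\operatorname{Var}[r_i(1)(y-y_i(1))_+]}{\pi}+\frac{\operatorname{Var}[r_i(0)(y_i(0)+\tau_L-y)]}{1-\pi}\right\}.$$
Atoms, nonunique quantiles and zero differential attrition are all allowed.

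Without covariates or clipping, any observed-data law satisfying $H_0$ arises from a monotone model satisfying $H^p(\tau)$: declare a treated reporter an always-reporter with probability $a$. Under the Bernoulli design, part (c) therefore bounds every uniformly valid test of the population AR-ATE.

### 4.3 The Finite-Population Weak Null

Under $H^w(\tau)$ the means $\mathrm Eq_i$ sum to zero but need not vanish individually, so Theorem 1(a) does not apply. For $G>0$, define the *guarded* test by allowing rejection through $p$ only when $\sum_if_i(u)^2\ge G^2$.

**Theorem 4.** *Let $d$ be fixed and $\alpha\le1/4$. Along every sequence satisfying Assumption 2 with $\delta=0$, the guarded test satisfies*
$$\limsup_{n\to\infty}\mathrm P(\text{reject})\le\alpha+4\sqrt{d/G}.$$
*For every fixed $G$, it retains the size bounds of Section 4.1 and the conclusion of Theorem 3(b).*

**Remark 3.** This covers $H^w(\tau)$ when always-reporters' outcomes are not clipped. For this hypothesis our guarantee is weaker than that of Chang and Yu. It has an excess term, which can be made arbitrarily small, and it requires bounded features and an always-reporter share bounded away from one.

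## 5 Implementation

For the segments (1), problem (2) is the quadratic program
$$\min_{w,\,s}\ \sum_is_i+\frac\gamma2|w-\xi|^2-\sqrt n\,c'w\quad\text{subject to}\quad s_i\ge0,\quad s_i\ge g_i-w'q_i^a\ \ (a=0,1).$$
It has $n+d$ continuous variables and at most $3n$ linear constraints. Condition (4) is a linear program. The function $L$ is piecewise quadratic with at most $n$ breakpoints, so (3) needs only one-dimensional integration. No assignments are resampled.

Confidence sets follow by inverting the test in $\tau$. The inputs $\eta,\gamma,c,\beta,\varepsilon$ affect power but not the bounds in Section 4.1. One choice that meets the rate conditions is $M=M_0$, $\gamma=1$, $\eta=(d/n)^{1/4}$, $\beta=\alpha/n$ and $\varepsilon=n^{-1/3}$.

The test is randomized, so the seed should be fixed in advance. Our power results are asymptotic, and we have not evaluated small-sample power.

## A Proofs

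Section A.1 derives the exact conditional law, on which both validity and the degrees-of-freedom result rest. Section A.2 proves the finite-sample results. Sections A.3–A.5 prove the asymptotic results.

### A.1 The Exact Conditional Law

Let $F=\{i:\rho_i\le-\eta\}$. On $\mathcal E$, put $w^\circ=\hat w-u\in W_0$, $\bar u=u/|\hat w_1|$, and
$$\Gamma=\big(S,\ F,\ (Q_i,\rho_i)_{i\notin F},\ \xi-\hat w,\ w^\circ,\ \bar u\big).$$
The integer $j$ is a function of $\Gamma$. Write $w(s)=w^\circ+s\bar u$.

**Proposition A.1.** *Suppose $\mathrm Eb_i=0$ for all $i$. On $\mathcal E$ and given $\Gamma$, the length $|\hat w_1|$ has a density on $\{s>0:M|w(s)|_1\le\eta\}$ proportional to*
$$s^{j-1}\exp\Big\{-\sum_{i\notin F}\big(\rho_i+f_i(w(s))\big)_+-\frac\gamma2|\xi-\hat w+w(s)|^2\Big\}\prod_{i\in F}\big(\eta+s\mu_i(\bar u)\big). \tag{6}$$

*Proof.* Call $w$ *safe* if $M|w|_1\le\eta$. For safe $w$, every possible realization of $Q_i$ has $|f_i(w)|\le\eta$.

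*Step 1: removing inactive units.* Fix a set $S$ and condition on $(Q_i)_{i\in S}$. Put $z=((g_i)_{i\in S},\xi)$, and let $w_S(z)$ minimize (2) with the sum restricted to $S$.

A term with negative residual vanishes near the minimizer, and a local minimum of a convex function is global. Hence the algorithm returns this $S$ if and only if
$$g_i\ge f_i(w_S(z))\ \ (i\in S),\qquad g_i<f_i(w_S(z))\ \ (i\notin S).$$
In that case $\hat w=w_S(z)$.

*Step 2: a change of variables.* Partition $\mathbb R^d$ according to the list of faces $(Q_i(w))_{i\in S}$. There are finitely many cells. Each cell $\mathcal C$ is a relatively open convex cone, is invariant under shifts in $W_0$, and has dimension $d_0+j$.

On $\mathcal C$, each $f_i$ with $i\in S$ is linear. So $w\mapsto((f_i(w))_{i\in S},w)$ extends to an injective linear map $P$ on $\operatorname{span}\mathcal C$.

For $w\in\mathcal C$, write $\zeta=z-Pw=((\rho_i)_{i\in S},\xi-w)$. When these $\rho_i$ are nonnegative, the condition $w=w_S(z)$ reads
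$$\gamma(w-\xi)-\sqrt n\,c=\sum_{i\in S}a_i\tilde q_i$$
for some $\tilde q_i\in Q_i(w)$ and $a_i\in[0,1]$, with $a_i=1$ whenever $\rho_i>0$. The faces are constant on $\mathcal C$, so this condition involves $\zeta$ alone. Let $\mathcal Z$ be the closed set of $\zeta$ that satisfy it and have all $\rho_i\ge0$. Then
$$\{z:\ w_S(z)\in\mathcal C,\ \rho_i\ge0\text{ for }i\in S\}=\mathcal Z+P\mathcal C. \tag{7}$$

Each coset of $P(\operatorname{span}\mathcal C)$ meets $\mathcal Z$ at most once. To see this, suppose $\zeta$ and $\zeta+Pv$ both lie in $\mathcal Z$. Since $\mathcal C$ is a relatively open cone, there is $w\in\mathcal C$ with $w+v\in\mathcal C$. At $z=\zeta+P(w+v)$, both $w$ and $w+v$ are minimizers, so $v=0$.

Apply Fubini's theorem along these cosets. Lebesgue measure on (7) is the image of a product measure $\nu(d\zeta)\,dw$ under $(\zeta,w)\mapsto\zeta+Pw$. Here $dw$ is Lebesgue measure on $\mathcal C$. Up to a constant, $\nu$ is Lebesgue measure on the orthogonal complement of $P(\operatorname{span}\mathcal C)$, pulled back to $\mathcal Z$ by the injective projection.

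For safe $w$, the density of $z$ at $\zeta+Pw$ is a constant times
$$\exp\Big\{-\sum_{i\in S}(\rho_i+f_i(w))_+-\frac\gamma2|\zeta_\xi+w|^2\Big\},$$
where $\zeta_\xi$ is the last block of $\zeta$. The support restriction is automatic, because $\rho_i+f_i(w)\ge-\eta$.

*Step 3: the other units.* The pairs $(Q_i,g_i)$ with $i\notin S$ are independent of each other and of everything used so far. Fix a safe $w$.

On $-\eta<\rho_i<0$, the pair $(Q_i,\rho_i)$ has density $(1+2\eta)^{-1}e^{-(\rho_i+f_i(w))_+}$ with respect to the law of $Q_i$ times Lebesgue measure. The support restriction is again automatic.

For $i\in F$ we integrate out both $Q_i$ and $g_i$. The point $f_i(w)-\eta$ lies in $[-2\eta,0]$, where the density of $g_i$ is constant. Therefore
$$\mathrm P\big(g_i\le f_i(w)-\eta\big)=\frac{\eta+\mu_i(w)}{1+2\eta}.$$

*Step 4: polar coordinates.* On $\mathcal C$, the regression coefficient $\theta$ is linear in $w_1$. The map $w\mapsto(w^\circ,w_1)$ is thus a shear and preserves volume. Polar coordinates for $w_1$, which ranges over a $j$-dimensional cone, contribute $s^{j-1}ds$. Finally, $\mathrm Eb_i=0$ gives $\mu_i(w(s))=s\mu_i(\bar u)$. Multiplying the factors yields (6). $\square$

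### A.2 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Substitute $s=\lambda|\hat w_1|$ in (6). Then
$$\rho_i+f_i(w(s))=g_i+(\lambda-1)f_i(u),\qquad \xi-\hat w+w(s)=\xi+(\lambda-1)u.$$
For $i\in F$ and $\lambda\in\Lambda$, the first expression is at most $-\eta+\eta=0$, so these units contribute nothing to $L$. Hence $p$ is the upper tail probability, at the observed length, of the density obtained by deleting the product in (6).

Under $H_0$ that product is nonnegative and nonincreasing in $s$. The true conditional law is therefore stochastically smaller, and $\mathrm P(p\le a\mid\Gamma)\le a$ on $\mathcal E$. For singletons $\mu_i\equiv0$, so $p$ is conditionally uniform.

If (4) holds, the same lower bound holds for $|\sum_iq_i|_\infty$. Replacing $q_i$ by $\mathrm E[q_i\mid Q_i]\in Q_i$, we may take the $q_i$ independent. Hoeffding's inequality and a union bound show that (4) has probability at most $\beta$. This proves (a).

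For (b), put $m_i=\mathrm Eq_i$. If $m_i\ne0$, independently replace $Q_i$ by $\{-Mm_i/|m_i|_\infty\}$ with probability $|m_i|_\infty/(M+|m_i|_\infty)$. The modified sample satisfies $H_0$, and it differs from the original with probability at most $\sum_i|m_i|_\infty/M$. $\square$

*Proof of Corollary 2.* Under the Bernoulli design, take $q_i=(D_i-\pi)(\phi_0(x_i),A_iV_i)$. Only the outcome block of $\mathrm Eq_i$ can be nonzero. It equals
$$\pi(1-\pi)\,\mathrm E\big[A_i\{\operatorname{clip}(y_i(1))-\operatorname{clip}(y_i(0)+\tau)\}\big].$$
This vanishes under $H^s(\tau)$. Under $H^p(\tau)$, its sup norm is at most one quarter of the expectation in part (b). Apply Theorem 1.

Under complete randomization, label each unit as kept treated, kept control or discarded. Given feasible counts $(K_1,K_0,K_*)$, the labels are uniform over all arrangements with those counts. The same is true of i.i.d. labels with the multinomial cell probabilities. The two experiments can therefore be coupled to agree unless the procedure stops.

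With i.i.d. labels the $Q_i$ are independent, and the means above are multiplied by $1-\varepsilon$. Stopping can only reduce the rejection probability, so the bounds follow. By Hoeffding's inequality, stopping has probability at most $2\exp\{-2n\varepsilon^2\min(\pi,1-\pi)^2\}$, which justifies the claim about power made after (5). $\square$

### A.3 A Quadratic Expansion

Put $X=n^{-1/2}\sum_i\mathbf 1\{g_i>0\}q_i$ and
$$H^*(v)=\tfrac12|v|_\Sigma^2-v'(X+c)+h(v).$$
Let $v^*$ minimize $H^*$. Let $u^*$ be its component $\Sigma$-orthogonal to $W_0$, and put $t=|u^*|_\Sigma$. Since $h$ is invariant under $W_0$, the vector $u^*$ minimizes $H^*$ on that orthogonal complement. Differentiating along its ray gives
$$t^2=u^{*\prime}(X+c)-h(u^*). \tag{8}$$
Write $\hat v=\sqrt n\,\hat w$ and $\hat u=\sqrt n\,u$, and define
$$\Psi_j(t,a)=\frac{\int_t^\infty x^{j-1}e^{-(x-a)^2/2}dx}{\int_0^\infty x^{j-1}e^{-(x-a)^2/2}dx}.$$

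**Lemma A.2.** *Suppose Assumption 2 holds, and either $d$ is fixed or Assumption 3(ii) holds.*

*(a) $|\hat v|=O_p(1)$ and $|\hat u-u^*|=o_p(1)$. Uniformly for bounded $\lambda\ge0$,*
$$L(\lambda)-L(1)=\tfrac12(\lambda^2-1)t^2-(\lambda-1)c'u^*+o_p(1).$$

*(b) For fixed $t_0>0$ and $j_0$, we have $p=\Psi_j(t,c'u^*/t)+o_p(1)$ on $\{t\ge t_0,\ j\le j_0\}$.*

*(c) Under Assumption 3, $h(\hat u)=o_p(1)$, and $\hat u$ is within $o_p(1)$ of the minimizer of $H^*$ over $N_*$.*

*Proof.* Let $K_R=\{v:|v|\le R,\ h(v)\le R^2\}$, which is convex. Under Assumption 3(ii), all its points lie within $O(n^{-1/4})$ of $N$.

*Step 1: expansion of the loss.* We claim that, uniformly over $v\in K_R$ and bounded $\omega$,
$$\sum_i\Big[\Big(g_i-\frac{\omega f_i(v)}{\sqrt n}\Big)_+-(g_i)_+\Big]=-\omega\{v'X-h(v)\}+\frac{\omega^2}2|v|_\Sigma^2+o_p(1). \tag{9}$$
Put $h_i(v)=v'q_i-f_i(v)$ and $\Upsilon(g,x)=(g-x)_+-g_++x\mathbf 1\{g>0\}$. The left side of (9) equals
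$$-\omega v'X+\frac\omega{\sqrt n}\sum_i\mathbf 1\{g_i>0\}h_i(v)+\sum_i\Upsilon\Big(g_i,\frac{\omega f_i(v)}{\sqrt n}\Big). \tag{10}$$
On $K_R$ we have $|f_i(v)|/\sqrt n\le M_0R\sqrt{d/n}=o(\eta)$, and
$$\frac1n\sum_i\mathrm Eh_i(v)^2\le2M_0R\sqrt{d/n}\;h(v)\to0.$$
For $|x|\le2\eta$, direct integration gives
$$\mathrm E\Upsilon(g_i,x)=\frac{x^2\{1+O(|x|)\}}{2(1+2\eta)},\qquad \mathrm E\Upsilon(g_i,x)^2\le|x|^3.$$
So the last two sums in (10) have means $\omega h(v)+o(1)$ and $\omega^2|v|_\Sigma^2/2+o(1)$, and variances $o(1)$, all uniformly.

It remains to control their oscillation. The function $\Upsilon$ is 1-Lipschitz in $x$. The increments of $f_i$ and $h_i$ between $v$ and $\tilde v$ are at most $2\sum_a|(v-\tilde v)'q_i^a|$. Bounding the operator norm of the centered matrix by its Frobenius norm,
$$\mathrm E\Big\|\frac1n\sum_iq_i^a(q_i^a)'\Big\|\le B+\frac{dM_0^2}{\sqrt n}=O(1). \tag{11}$$
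Symmetrization and Dudley's entropy bound then show that the expected oscillation of either centered sum, over parameter distances at most $\varrho<1/2$, is $O(\varrho\sqrt{d\log(1/\varrho)})$.

For fixed $d$, a finite net proves (9). Under Assumption 3(ii), first move $v$ to its nearest point in $N$. This costs $O_p(n^{-1/4}\sqrt{d\log n})=o_p(1)$. Then use a finite net in $N$, where the oscillation bound holds with the fixed dimension $d_0+k$ in place of $d$.

*Step 2: localization.* Let $H(v)$ be (2) at $v/\sqrt n$ minus (2) at zero. Its ridge part is $O_p(\gamma/n+\sqrt{\gamma d/n})$ on $K_R$. By (9), $H=H^*+o_p(1)$ uniformly on $K_R$.

Uniformly in $v$,
$$v'X-\tfrac12h(v)\le O_p(1)\,|v|. \tag{12}$$
This is immediate for fixed $d$. In case (ii), the projection of $X$ on $\operatorname{span}N$ is $O_p(1)$ and $|X|^2=O_p(d)$. Then (12) follows from
$$\operatorname{dist}(v,N)|X|-\frac{\sqrt n\operatorname{dist}(v,N)^2}{2B|v|}\le\frac{B|X|^2}{2\sqrt n}|v|.$$

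Hence $H^*(v)\ge|v|^2/(2B)+h(v)/2-O_p(1)|v|$. For large $R$, with probability arbitrarily close to one, $H^*\ge1$ on the boundary of $K_R$. Both objectives are convex and vanish at zero, so both minimizers then lie in $K_R$, up to an event of vanishing probability. It follows that $H^*(\hat v)-H^*(v^*)=o_p(1)$. Strong convexity gives $|\hat v-v^*|=o_p(1)$, and therefore
$$\hat v'X-h(\hat v)=v^{*\prime}X-h(v^*)+o_p(1). \tag{13}$$

*Step 3: the regression.* Only $O_p(n\eta)$ units have $i\notin S$ or $g_i\le0$. By (11) and Cauchy–Schwarz, they are negligible in the normal equations. Step 1 gives $n^{-1}\sum_i\mathbf 1\{g_i>0\}h_i(\hat v)=o_p(1)$. Also, $n^{-1}\sum_ib_iq_i'$ differs from its mean by $O_p(\sqrt{d/n})$.

The regression thus removes the $\Sigma$-projection of $\hat v$ on $W_0$, up to $o_p(1)$. This proves $|\hat u-u^*|=o_p(1)$. Since $d_0$ is fixed, (13) holds with $(\hat u,u^*)$ in place of $(\hat v,v^*)$. Apply (9) at $v=\hat u$ and $\omega=1-\lambda$, and use (8), to obtain (a).

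*Step 4: parts (b) and (c).* Because $M\sqrt{d/n}=o(\eta)$, the set $\Lambda$ contains any given interval $(0,\lambda_0]$ with probability tending to one. On $\{t\ge t_0\}$, the event $\mathcal E$ fails with vanishing probability. Convexity of $L$ and (a) bound the tails of the integrals in (3) by exponential tails. Substituting $x=\lambda t$ proves (b).

For (c), let $\tilde v$ be the point of $N$ nearest to $\hat v$. Then $|\hat v-\tilde v|(1+|X|)=o_p(1)$. In case (i) this follows from compactness and $h_0(\hat v)=O_p(n^{-1/2})$. In case (ii) it follows from $n^{-1/4}\sqrt d\to0$. Consequently
$$H^*(\tilde v)+h(\hat v)=H^*(\hat v)+o_p(1)\le\min_NH^*+o_p(1).$$
So $h(\hat v)=o_p(1)$ and $\tilde v$ nearly minimizes $H^*$ over $N$. Strong convexity completes the proof. $\square$

### A.4 Proof of Theorem 3

Identify $\operatorname{span}N_*$, under the $\Sigma$ inner product, with Euclidean $\mathbb R^k$. Let $\Pi$ be the projection onto $N_*$, and let $\bar c$ represent the linear functional $v\mapsto v'(\delta+c)$. Lemma A.2(c) and the Lindeberg central limit theorem give
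$$\hat u=\Pi(Z_n+\bar c)+o_p(1),\qquad Z_n\Rightarrow\mathrm N(0,I_k). \tag{14}$$
The Lindeberg condition holds because $|v'q_i|\le M_0\sqrt d\,|v|$ and $d=o(n)$.

The integer $j$ is not a continuous function of the data, so (14) does not determine it directly. We compare the volume growth implied by (14) with that implied by the exact law.

**Lemma A.3.** *Under Assumptions 2 and 3, $\mathrm P(j>k,\ |\hat u|_\Sigma\ge t_0)\to0$ for every $t_0>0$.*

*Proof.* Fix $t_1>t_0$ and $\lambda>1$, and put
$$J=e^{L(1)-L(\lambda)}\left(\frac{\eta+\lambda\mu_1(u)}{\eta+\mu_1(u)}\right)^{|F|}.$$
The ratio of (6) at $\lambda s$ to (6) at $s=|\hat w_1|$ is $\lambda^{j-1}J$. A change of variables along each ray gives, for every $\psi\ge0$,
$$\mathrm E\big[\mathbf 1\{\mathcal E,\ \lambda\in\Lambda\}\,\lambda^jJ\,\psi(\lambda\hat u)\big]\le\mathrm E\psi(\hat u). \tag{15}$$

Since $\max_i|f_i(\hat w)|=o_p(\eta)$ and $n\eta\to\infty$, we have $|F|/(n\eta)\to1$ in probability. Also $n\mu_1(u)=\hat u'\delta-h(\hat u)$. Lemma A.2 therefore gives
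$$\log J=-\tfrac12(\lambda^2-1)|\hat u|_\Sigma^2+(\lambda-1)\hat u'(\delta+c)+o_p(1).$$

Choose a Lipschitz function $\chi$ with values in $[0,1]$, equal to one on $[t_0,t_1]$ and zero beyond $2t_1$. Take
$$\psi(v)=\chi(|v|_\Sigma/\lambda)\exp\{\tfrac12|v|_\Sigma^2-v'(\delta+c)\}.$$
Then
$$J\psi(\lambda\hat u)=\chi(|\hat u|_\Sigma)\exp\{\tfrac12|\hat u|_\Sigma^2-\hat u'(\delta+c)\}+o_p(1).$$
The exponential is at least $e^{-B|\delta+c|^2/2}\ge C_1$, for a constant $C_1>0$. So the left side of (15) is at least
$$C_1\lambda^{k+1}\,\mathrm P\big(j>k,\ t_0\le|\hat u|_\Sigma\le t_1\big)-o(1).$$

For the right side, decompose $y\in\mathbb R^k$ as $\Pi y+y^\perp$. The two parts are orthogonal, so
$$-\tfrac12|y-\bar c|^2+\tfrac12|\Pi y|^2-\bar c'\Pi y=-\tfrac12|y^\perp-\bar c|^2 .$$
By (14),
$$\mathrm E\psi(\hat u)\le\int_{|\Pi y|\le2t_1\lambda}e^{-|y^\perp-\bar c|^2/2}dy+o(1)\le\int_{\mathbb R^k}e^{-(|y|-2t_1\lambda-|\bar c|)_+^2/2}dy+o(1).$$
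The last integral is at most $C_2\lambda^k$, with $C_2$ independent of $\lambda$. Hence
$$\limsup_n\mathrm P\big(j>k,\ t_0\le|\hat u|_\Sigma\le t_1\big)\le\frac{C_2}{C_1\lambda}.$$
Let $\lambda\to\infty$, and then let $t_1\to\infty$ using tightness. $\square$

*Proof of Theorem 3(a).* Since $\eta\to0$, the vectors $X$ and $n^{-1/2}\sum_iq_i$ differ by $o_p(1)$ as functionals on $\operatorname{span}N_*$. With $c=0$, it follows that $t=T+o_p(1)$. Lemma A.3 gives the first claim. On $\{T\ge t_0\}$, Lemma A.2(b) gives $p\le\Psi_k(T,0)+o_p(1)$. Since $\Psi_k(T,0)$ is the $\chi^2_k$ tail probability at $T^2$ and $\beta\to0$, the second claim follows.

*Proof of (b).* Let $\bar e\in\mathbb R^k$ represent $v\mapsto v'e$, so that $|\Pi\bar e|\to1/\sigma$. Put
$$y=Z_n+(\ell+\kappa)\bar e,\qquad U=\frac{\Pi y}{|\Pi y|},\qquad U_0=\frac{\Pi\bar e}{|\Pi\bar e|}.$$
Projection is 1-Lipschitz and positively homogeneous. Therefore $|U-U_0|=O(|Z_n|/\kappa)$ and $|\Pi y|\ge\kappa|\Pi\bar e|-|Z_n|$.

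By (14) and Lemmas A.2 and A.3, on $\{|\Pi y|\ge1\}$ and up to an event of vanishing probability, $j\le k$ and
$$p=\Psi_j\big(\kappa U'\bar e+U'(Z_n+\ell\bar e),\ \kappa U'\bar e\big)+o_p(1).$$
As $a\to\infty$, $\Psi_j(a+x,a)\to1-\Phi(x)$ locally uniformly in $x$. Letting $n\to\infty$ and then $\kappa\to\infty$, the difference between $p$ and $1-\Phi(U_0'Z_n+\ell/\sigma)$ tends to zero in probability. Since $U_0$ is a nonrandom unit vector, this proves (b).

*Proof of (c).* Let $\mathcal K$ be the convex set of means of random points of $Q$. Take $x=\mathrm Eq_x\in\mathcal K$ and $a\ge0$. For large $n$,
$$\tilde q=q+\frac{a(q_x-q)+\Delta}{\sqrt n}$$
lies in $Q+\Delta/\sqrt n$ and has mean $m_n=(ax+\ell e)/\sqrt n$.

Reweight the law of one observation by
$$1-m_n'\operatorname{Var}(\tilde q)^{-1}(\tilde q-m_n).$$
For large $n$ this is a probability density. Under it $\tilde q$ has mean exactly zero, so $H_0$ holds.

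The density is $1+O(n^{-1/2})$ uniformly. The sample log-likelihood ratio is therefore asymptotically $\mathrm N(-\mathcal I/2,\mathcal I)$, where $\mathcal I=(ax+\ell e)'\Sigma^{-1}(ax+\ell e)$ and $\Sigma$ now denotes its limit. By the Neyman–Pearson lemma, limiting power is at most $\Phi(\sqrt{\mathcal I}-z_{1-\alpha})$.

Finally, $N=\{v:v'x\ge0\text{ for all }x\in\mathcal K\}$. Conic duality gives
$$\inf_{a\ge0,\,x\in\mathcal K}\sqrt{\mathcal I}=\max\{\ell v'e:\ v\in N,\ |v|_\Sigma\le1\}=\ell/\sigma.\qquad\square$$

### A.5 Proof of Theorem 4

Hoeffding's inequality still bounds the probability of (4) by $\beta$, because the means sum to zero. The estimates in Step 3 of Lemma A.2 and the law of large numbers give $\sum_if_i(u)^2=t^2+o_p(1)$.

Put $U=u^*/t$. We have $\Psi_j(t,a)\ge\Psi_1(t,a)\ge1-\Phi(t-a)$, and (8) gives $t-c'U\le U'X$. By Lemma A.2(b), a guarded rejection through $p$ thus implies
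$$t\ge G-o_p(1),\qquad U'X\ge z_{1-\alpha}-o_p(1).$$

Use $\Sigma$-orthonormal coordinates on the complement of $W_0$. In these coordinates $u^*$ is the proximal map of the nonrandom convex function $h$, evaluated at $X+c$. That map is 1-Lipschitz. Let $U_0$ be the direction of its value at $c$, with $U_0=0$ if this value is zero. Then $U_0$ is nonrandom and $|U-U_0|\le2|X|/t$. Rejection through $p$ therefore implies
$$U_0'X+2|X|^2/G\ge z_{1-\alpha}-o_p(1).$$

Along subsequences, $X$ converges to a centered Gaussian vector with covariance at most the identity. For $0<x<z_{1-\alpha}$, Markov's inequality bounds the limiting rejection probability by
$$1-\Phi(z_{1-\alpha}-x)+\frac{2d}{Gx}\le\alpha+0.4x+\frac{2d}{Gx}.$$
Take $x=\sqrt{5d/G}$. If $x<z_{1-\alpha}$, the bound is at most $\alpha+2\sqrt{d/G}$. Otherwise $z_{1-\alpha}>0.67$ implies $4\sqrt{d/G}>1$, and the claim is trivial.

The guard only removes rejections, so the size bounds persist. In Theorem 3(b), $t\to\infty$ in probability as $n\to\infty$ and then $\kappa\to\infty$, so a fixed guard does not change that conclusion. $\square$
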